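# On the Number of Agents in Federated Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the reliability of federated decision making depends on the number of participants. Each of $K$ independent and statistically identical agents updates a common belief with Bayes rule, and a server averages the results arithmetically and broadcasts the average. For any finite hypothesis set, we determine the logarithmic asymptotics of the error probability after $i$ rounds when $i$ and $K$ grow at arbitrary relative speeds. With two hypotheses, the error probability is $\exp\{-(1+o(1))(QK+\chi^2 i/(8K))\}$. Here $\chi^2$ is the chi-square divergence between the likelihoods, and $Q\ge1$ is a variational constant that tends to $\log 4$ for weak signals. It follows that there is a least reliable federation size, of order $\sqrt i$, whose error probability is $e^{-\Theta(\sqrt i)}$. Moreover, a federation is less reliable than one agent working alone until its size reaches a sharp threshold proportional to $i$.

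## 1. Introduction and Related Work

Federated decision making lets agents test hypotheses jointly while their observations stay on their own devices. In the formulation of Kayaalp, İnan, Koivunen, Telatar and Sayed [1], agents report beliefs to a server, which fuses them by arithmetic averaging (AA) or geometric averaging (GA) and returns the result. This is non-Bayesian social learning [2]–[4] over a star network.

For a fixed set of agents, much is known about both rules. The decay rate of wrong beliefs under AA was found in [5]. The work [1] proved asymptotic normality for both rules and proposed it as a way to approximate error probabilities. Large deviations for GA appear in [4]. More recently, [6] showed that decay rates can be misleading measures of decision quality, and [6], [7] obtained exact error asymptotics for GA with Gaussian data and for the optimal decentralized rule, respectively. In these limit theorems, time tends to infinity while the network is held fixed.

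Group size has been studied in other models. Rational agents who observe one another's actions learn at a speed that stays bounded as the group grows [8], although such a group learns strictly faster than an individual [9]. Correlated cues can make small voting groups the most accurate [10].

We ask a question that the operator of a federation faces before the first round: *for a given deadline, does recruiting more agents make the decision more reliable?* For AA, the answer is no over a wide range of sizes, even though all data are independent and all models are correct. To our knowledge, the joint dependence of the error probability on size and time has not been determined before. It cannot be read off fixed-size results, because it contains a term that is invisible to both the decay rate and the normal approximation.

Some of our tools are classical. An AA round is an EM step for mixture weights [11] on a fresh sample. The constant $Q$ is a quasi-potential in the sense of Freidlin and Wentzell [12], and the lower bound uses a controlled change of measure, as in [13]. The main difficulty is to obtain estimates that hold uniformly over all horizons.

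**Notation.** The KL-divergence is $D(\cdot\|\cdot)$, the Euclidean norm is $|\cdot|$, and the $L^p$ norm is $\|\cdot\|_p$. The all-ones vector is $\mathbf 1$. Constants $C$ may change from line to line.

## 2. Federated Decision Making

Let $\Theta$ be a set of $H\ge2$ hypotheses, let $\theta^\circ$ be the true one, and put $\mathcal W=\Theta\setminus\{\theta^\circ\}$. Agent $k$ observes $\xi_{k,i}$ at time $i$. The observations are i.i.d. over agents and time with law $L(\cdot|\theta^\circ)$, and the likelihoods $L(\cdot|\theta)$ are mutually absolutely continuous. An observation matters only through the vector of likelihood ratios
$$r(\theta)=L(\xi|\theta)/L(\xi|\theta^\circ),$$
whose law we denote by $P$. For a belief $\mu$, write
$$\mu^\circ=\mu(\theta^\circ),\qquad m_\mu(r)=\sum_{\theta}\mu(\theta)r(\theta),\qquad \bar r=\max_{\theta\in\Theta} r(\theta).$$
Then $\mathbb E m_\mu=1$ and $\mu^\circ\le m_\mu\le\bar r$. We call $\mu(\theta)/\mu^\circ$ the *odds* of $\theta\in\mathcal W$.

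The initial belief $\mu_0$ is fixed and has full support. The agents and the server repeat the steps of [1] with uniform weights:
$$\psi_{k,i}(\theta)\propto L(\xi_{k,i}|\theta)\mu_{i-1}(\theta)\quad\text{(Adapt)},\qquad \mu_i=\frac1K\sum_{k=1}^K\psi_{k,i}\quad\text{(AA)}.$$
The error probability is
$$p(i,K)=\mathbb P(\mu_i\in\mathcal E),\qquad \mathcal E=\{\mu:\mu(\theta)\ge\mu^\circ\text{ for some }\theta\in\mathcal W\}.$$

**Remark 1.** By Chernoff's theorem, a single agent has $p(i,1)=e^{-(E_1+o(1))i}$, where
$$E_1=\min_{\theta\in\mathcal W}\max_{0\le s\le1}\big(-\log\mathbb E\,r(\theta)^s\big).$$
GA adds up all log-likelihood ratios, so its error probability is $e^{-(E_1+o(1))iK}$. Under GA, every additional agent improves the exponent.

## 3. Error Probability of AA

We need two conditions. They hold, for example, for Gaussian likelihoods with a common variance and distinct means.

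**Assumption 1 (Moments).** There is $\eta>0$ such that $\mathbb E\,r(\theta)^p<\infty$ for all $\theta$ and all $p\ge-\eta$.

**Assumption 2 (Identifiability of mixtures).** The likelihoods $L(\cdot|\theta)$ are linearly independent.

Assumption 2 says that the covariance matrix $G$ of $(r(\theta))_{\theta\in\mathcal W}$ is positive definite. Its diagonal $d=(d_\theta)$ consists of the chi-square divergences of the wrong hypotheses from the truth. Let $d_{\min}=\min_\theta d_\theta$.

An error arises in two stages. A nonempty set $S\subseteq\mathcal W$ of wrong hypotheses first survives at a low level of belief, and then overturns the truth in the last few rounds. Survival is governed by the constant
$$\gamma_S=\min\Big\{\tfrac12v^{\mathsf T}G^{-1}v:\ v_\theta=\tfrac12d_\theta\text{ on }S,\ \ v_\theta\le\tfrac12d_\theta\text{ on }\mathcal W\setminus S\Big\}.\tag{1}$$

For the second stage, note that a round whose data have empirical distribution $q$ maps $\mu$ to
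$$F_q(\mu)(\theta)=\int\frac{\mu(\theta)r(\theta)}{m_\mu(r)}\,q(dr).$$
A *path* is a finite sequence $\nu_j=F_{q_j}(\nu_{j-1})$, $1\le j\le T$, where the $q_j$ are arbitrary laws on positive likelihood-ratio vectors. Its *cost* is $\sum_jD(q_j\|P)$. Let $Q_S(\delta)$ be the infimal cost of paths that end in $\mathcal E$ and start at some $\nu_0$ supported in $S\cup\{\theta^\circ\}$ with $\nu_0^\circ\ge1-\delta$. Define
$$Q_S=\sup_{\delta>0}Q_S(\delta).$$
Enlarging $S$ cannot increase $Q_S$.

**Proposition 1 (The constants).** *Under Assumptions 1 and 2, $\min_S\gamma_S=d_{\min}/8$ and $1\le Q_S<\infty$. If $|\log r(\theta)|\le b$ almost surely for all $\theta$, then*
$$e^{-2b}\log4\le Q_S\le e^{2b}\log4 .$$

The proof is in Appendix B. We can now state the main result.

**Theorem 1 (Joint asymptotics in size and time).** *Under Assumptions 1 and 2, as $\min(i,K)\to\infty$,*
$$-\log p(i,K)=(1+o(1))\,\mathcal I(i,K),\qquad \mathcal I(i,K)=\min_{\emptyset\ne S\subseteq\mathcal W}\Big(Q_SK+\gamma_S\frac iK\Big).\tag{2}$$

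*Proof Sketch.* Appendix C contains the full proof. Near the truth, the log-odds behave like a random walk with drift $-d/(2K)$ and covariance $G/K$. Removing the drift of the coordinates in $S$, without letting the others rise, costs $\gamma_S/K$ per round. The final climb requires all $K$ agents to deviate and costs $Q_SK$. To rule out cheaper routes, we use Lyapunov functions that multiply $(\mu^\circ)^{-K}$ by fixed powers of the beliefs. The factor $(\mu^\circ)^{-K}$ cancels the nonlinear interaction between the hypotheses. ∎

For two hypotheses, $\mathcal I=QK+d_{\min}i/(8K)$ with $Q=Q_{\mathcal W}$. For weak signals and any number of hypotheses, Proposition 1 turns (2) into
$$p(i,K)\approx4^{-K}\exp\Big(-\frac{d_{\min}\,i}{8K}\Big),$$
where the exponent is asymptotically correct up to a factor $e^{\pm2b}$.

**Corollary 1 (Least reliable size).** *As $i\to\infty$,*
$$\max_{K\ge1}p(i,K)=\exp\Big\{-(2+o(1))\sqrt{i\min_SQ_S\gamma_S}\Big\}.$$
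*If $K_i$ attains the maximum, every limit point of $K_i/\sqrt i$ in $[0,\infty]$ equals $\sqrt{\gamma_S/Q_S}$ for some $S$ that minimizes $Q_S\gamma_S$.*

**Corollary 2 (Break-even size).** *Fix $\epsilon\in(0,1)$. For all sufficiently large $i$,*
$$p(i,K)>p(i,1)\quad\text{whenever}\quad 2\le K\le(1-\epsilon)\frac{E_1}{Q_{\mathcal W}}\,i,$$
$$p(i,K)<p(i,1)\quad\text{whenever}\quad K\ge(1+\epsilon)\frac{E_1}{Q_{\mathcal W}}\,i.$$

Both corollaries are proved in Appendix D.

Theorem 1 also gives the range of validity of the normal approximation. By Lemma 1 below, the mean and variance in [1, Lemma 1] satisfy $\rho_{\rm A}\sim d_\theta/(2K)$ and $\sigma_{\rm A}^2\sim d_\theta/K$. The Gaussian tail $\max_\theta\Phi(-\rho_{\rm A}\sqrt i/\sigma_{\rm A})$ therefore captures only the term $d_{\min}i/(8K)$. As $\min(i,K)\to\infty$, its logarithm is asymptotically correct exactly when $K=o(\sqrt i)$.

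**Remark 2.** Assumption 2 cannot be replaced by distinctness of the likelihoods. Suppose the true likelihood is the average of two wrong ones, and the prior gives $0.2$ to the truth and $0.4$ to each rival. This prior is a fixed point of $F_P$, so $p(i,K)\to1$ as $K\to\infty$ for every $i$.

## 4. Numerical Examples

The values in this section follow from the formulas above. No simulation is involved.

First, take the independent-data models of [1] with uniform weights. For unit-variance Gaussians with means $0$ and $1$, we have $d_{\min}=e-1$, and the least reliable size is at most $(0.464+o(1))\sqrt i$. For exponentials with true mean $1$ and wrong mean $0.5$, the ratio $r$ is uniform on $(0,2)$. Then $d_{\min}=1/3$, and the bound is $(0.205+o(1))\sqrt i$.

Second, test a fair coin against a coin with bias $0.525$. Proposition 1 gives $1.25\le Q\le1.54$. For large $i$, the least reliable size lies between $0.014\sqrt i$ and $0.016\sqrt i$, and its error probability lies between $e^{-0.044\sqrt i}$ and $e^{-0.039\sqrt i}$.

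Third, we show that sets with $|S|>1$ are needed in (2). Let $\mathcal W=\{1,\dots,M\}$. An observation consists of a bit $a$ and a label $\ell\in\mathcal W$, independent and uniform under the truth, and
$$r(\theta)=\tfrac23(1+a)\big((M-1)\mathbb 1\{\ell=\theta\}+1/M\big).$$
Both assumptions hold. A path supported on $\{\theta^\circ,\theta\}$ can enter $\mathcal E$ only in a round with $q(\ell=\theta)\ge\frac12-\frac4{3M}$. By (4) below, $Q_{\{\theta\}}\ge(\frac12-o(1))\log M$.

Now start with equal wrong beliefs and change only the law of the bit. The total wrong belief then follows a binary problem that does not involve $M$. Proposition 1, followed by rounds with $a=1$, brings $\nu^\circ$ below any $\epsilon\le1/4$ at a cost independent of $M$.

In one more round, set $a=1$ and mix the uniform label law with a point mass of weight $2\epsilon$ at $\ell=1$. This costs at most $\log2+2\epsilon\log M$. It lowers $\nu^\circ$ and gives $\nu(1)\ge2\epsilon(1-\epsilon)(1-1/M)\ge\epsilon$ for $M\ge3$. Hence $Q_{\mathcal W}=o(\log M)$. For large fixed $M$ and $K\gg\sqrt i$, the federation thus errs exponentially more often than in any of its binary subproblems.

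## 5. Conclusion

Under AA, a larger federation is harder to mislead over a few rounds, but it eliminates wrong hypotheses more slowly. These effects contribute terms of order $K$ and $i/K$ to the error exponent. Their balance produces a least reliable size of order $\sqrt i$ and a break-even size of order $i$. Heterogeneous or dependent agents, and likelihood ratios with heavy tails, are not covered here.

## Appendix A. Auxiliary Results

We use the following standard facts [13]–[15]. For probability measures $q$ and $P$, the Donsker–Varadhan inequality and its consequence for an event $\mathcal A$ are
$$D(q\|P)\ge\int f\,dq-\log\int e^f\,dP,\tag{3}$$
$$q(\mathcal A)\log\frac1{P(\mathcal A)}\le D(q\|P)+\log2.\tag{4}$$
If $f=dq/dP$, then
$$D(q\|P)\le\mathbb E(f-1)^2,\qquad\text{and}\qquad D(q\|P)\le\frac{\mathbb E(f-1)^2}{2a}\ \text{ if }f\ge a>0.\tag{5}$$
For martingale differences $\zeta_l$ and $p\ge2$, Burkholder's and Minkowski's inequalities give
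$$\Big\|\sum_l\zeta_l\Big\|_p^2\le C_p\sum_l\|\zeta_l\|_p^2.\tag{6}$$

By Sanov's theorem, the empirical distributions of a fixed number $T$ of rounds satisfy a large deviation principle in the weak topology, with speed $K$ and good rate function $\sum_jD(q_j\|P)$. The map $(q,\mu)\mapsto F_q(\mu)$ preserves the support of $\mu$. It is jointly continuous on the closed simplex, since its integrand is bounded and jointly continuous.

**Lemma 1.** *Let $\bar X$ be the average of $K$ i.i.d. positive random vectors $X_k$ with mean $\mathbf 1$ and covariance $\Sigma$. Let their law range over a family in which, for some $\eta'>0$, the coordinates have bounded moments of each order $p\ge-\eta'$. Let $g$ be smooth on the positive orthant and bounded in absolute value by a polynomial in the coordinates and their reciprocals. Then, uniformly over the family and for each $p\ge 2$,*
$$\mathbb Eg(\bar X)=g(\mathbf 1)+\frac{\operatorname{tr}(\nabla^2g(\mathbf 1)\Sigma)}{2K}+O(K^{-3/2}),\qquad\|g(\bar X)-g(\mathbf 1)\|_p=O(K^{-1/2}).$$

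*Proof.* Positive moments of $\bar X$ are bounded by Jensen's inequality. For $K\ge p/\eta'$, the AM–GM inequality gives, in each coordinate,
$$\mathbb E\bar X^{-p}\le(\mathbb EX_1^{-p/K})^K\le(\mathbb EX_1^{-\eta'})^{p/\eta'}.\tag{7}$$
So $g(\bar X)$ is bounded in each $L^p$ for large $K$. By (6), $\|\bar X-\mathbf 1\|_p=O(K^{-1/2})$ for all $p$. The probability of $\{|\bar X-\mathbf 1|>1/2\}$ therefore decays faster than any power of $K$, and by Cauchy–Schwarz so does its contribution. On the complement, apply Taylor's theorem. ∎

One round maps $\mu$ to the belief $\mu'(\theta)=\mu(\theta)A(\theta)$, where
$$A(\theta)=\frac1K\sum_k\frac{r_k(\theta)}{m_k},\qquad m_k=m_\mu(r_k),\qquad A^\circ=A(\theta^\circ).$$

**Lemma 2.** *For each $\delta>0$ there is $c_\delta>0$ such that, for $0<\mu^\circ\le1-\delta$ and all $q$,*
$$\mathbb E(A^\circ)^{-K}\le e^{-c_\delta\lfloor K/2\rfloor},\qquad D(q\|P)+\log\frac{F_q(\mu)^\circ}{\mu^\circ}\ge\frac{c_\delta}2.\tag{8}$$

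*Proof.* Put $Y=\frac12(m_1^{-1}+m_2^{-1})$ and $\kappa(\mu)=\mathbb EY^{-2}$. We have $Y^{-2}\le m_1m_2$, with equality only if $m_1=m_2$. By Assumption 2, $m_\mu$ is nonconstant when $\mu^\circ<1$, so $\kappa(\mu)<1$. Dominated convergence shows that $\kappa$ is continuous on the closed simplex. Hence $\kappa\le e^{-c_\delta}$ on $\{\mu^\circ\le1-\delta\}$ for some $c_\delta>0$.

Group the agents into pairs. By AM–GM, $(A^\circ)^{-K}$ is at most a product of $\lfloor K/2\rfloor$ independent copies of $Y^{-2}$, times $m_K$ if $K$ is odd. This proves the first bound. For the second, (3) and Jensen's inequality give
$$2D(q\|P)\ge\int\log Y^{-2}\,dq^{\otimes2}-\log\kappa(\mu)\ge-2\log\int Y\,dq^{\otimes2}+c_\delta,$$
and $\int Y\,dq^{\otimes2}=F_q(\mu)^\circ/\mu^\circ$. ∎

## Appendix B. Proof of Proposition 1

By Cauchy–Schwarz, $v_\theta^2\le d_\theta\,v^{\mathsf T}G^{-1}v$. Hence $\gamma_S\ge d_\theta/8$ for $\theta\in S$. If $d_\theta=d_{\min}$, half of column $\theta$ of $G$ is feasible in (1) for $S=\{\theta\}$, because $G_{\theta\theta'}\le\sqrt{d_\theta d_{\theta'}}\le d_{\theta'}$. Its value is $d_{\min}/8$.

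*Lower bounds on $Q_S$.* The function $m\mapsto e^{\lambda(1-1/m)}$ is concave for $m\ge\lambda/2>0$. If $m_\nu\ge\lambda/2$ almost surely, Jensen's inequality and (3) therefore give
$$D(q\|P)\ge\lambda(1-a),\qquad a=F_q(\nu)^\circ/\nu^\circ.$$
Taking $\lambda=2\nu^\circ$ shows that a step costs at least twice the decrease of $\nu^\circ$. Since $\nu^\circ\le1/2$ on $\mathcal E$, we obtain $Q_S\ge1$.

If $|\log r|\le b$, take $\lambda=2e^{-b}$. A step of finite cost has $a\ge e^{-b}$, and $1-a\ge a\log(1/a)$. So the step costs at least $2e^{-2b}\log(1/a)$, a bound that is trivial when $a>1$. Summing gives $Q_S\ge e^{-2b}\log4$.

*Upper bounds on $Q_S$.* Fix $\theta\in S$ and put $u=r(\theta)-1$. At the belief with mass $x\le1/2$ on $\theta$ and $1-x$ on $\theta^\circ$, use the law $q=(1+2xu)P$. The next mass on $\theta$ is
$$x'=x+x^2(1-x)\,\mathbb E\frac{u^2}{1+xu}.$$
The expectation is continuous and positive on $[0,1/2]$. Thus every $x'\in(0,1/2]$ has a smaller positive preimage, and successive preimages of $1/2$ tend to $0$, the only fixed point. This yields paths to $1/2$ from arbitrarily small $x$.

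By (5), a step costs at most $4x^2d_\theta\le C(x'-x)$, so $Q_S<\infty$. If $|\log r|\le b$, a step costs at most
$$2e^bx^2d_\theta\le2e^{2b}\,\frac{x'-x}{1-x}\le2e^{2b}\log\frac{1-x}{1-x'}.$$
These costs sum to at most $e^{2b}\log4$. ∎

## Appendix C. Proof of Theorem 1

We prove two statements:

(a) $-\log p(i,K)\ge(1-o(1))\,\mathcal I(i,K)$;

(b) $-\log p(i,K)\le(1+o(1))\,\mathcal I(i,K)$.

By Proposition 1, $\mathcal I\ge K+d_{\min}i/(8K)$. It is therefore enough to bound $-\log p$ up to an error $O(\epsilon(K+i/K))$ for each $\epsilon>0$. Let $h_T(\mu)$ be the probability of being in $\mathcal E$ after $T$ rounds started from $\mu$, and let $v^S$ be the minimizer in (1).

### C.1 Proof of (a)

For $t\in\mathbb R^{\mathcal W}$, put $t^+=\sum_\theta\max(t_\theta,0)$ and
$$g_t(\mu)=(\mu^\circ)^{-t^+}\prod_{\theta\in\mathcal W}\mu(\theta)^{t_\theta},\qquad V_t(\mu)=(\mu^\circ)^{-K}g_t(\mu),\qquad\Lambda(t)=\tfrac12(t^{\mathsf T}Gt-t^{\mathsf T}d).$$

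**Lemma 3.** *For each $t$ and $\epsilon>0$, and all large $i$ and $K$,*
$$\mathbb EV_t(\mu_i)\le\exp\{\epsilon K+(\Lambda(t)+\epsilon)i/K\}.$$

*Proof.* Let $\mathbb E_\mu$ denote expectation when the $r_k$ are i.i.d. with law $m_\mu P$. By AM–GM, $Z=(A^\circ)^{-K}/\prod_km_k\le1$. Moreover,
$$\mathbb E\,V_t(\mu')/V_t(\mu)=\mathbb E_\mu[Z\,g_t(A)].\tag{9}$$

Suppose first that $\mu^\circ\ge1/2$. Under $\mathbb E_\mu$, the vectors $r_k/m_k$ have mean $\mathbf 1$. Since $1/2\le m_\mu\le\bar r$, they satisfy the hypotheses of Lemma 1 with $\eta'=\eta/2$. Their covariances are $\mathbb E[r(\theta)r(\theta')/m_\mu]-1$. As $\mu^\circ\to1$, these converge to $G$, padded with zeros in the coordinate $\theta^\circ$. Lemma 1 thus provides $\delta>0$ such that (9) is at most $e^{(\Lambda(t)+\epsilon)/K}$ for $\mu^\circ\ge1-\delta$ and large $K$. Decrease $\delta$ so that $-\log(1-\delta)<\epsilon/2$.

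For arbitrary $\mu$, the bound $A(\theta)\le A^\circ\max_k\bar r_k$ gives
$$g_t(A)\le\big(\max_k\bar r_k\big)^{t^+}\prod_{t_\theta<0}A(\theta)^{t_\theta}.$$
Since $m_\mu\le\bar r$, (7) bounds the negative moments of $A(\theta)$ uniformly in $\mu$, under both $\mathbb E$ and $\mathbb E_\mu$. Hence $g_t(A)$ has second moment at most $CK$ under both. Also, $\mathbb E_\mu Z^2\le\mathbb E_\mu Z=\mathbb E(A^\circ)^{-K}$. By Cauchy–Schwarz and (8), expression (9) is at most $e^{-c_\delta K/5}$ for $\mu^\circ\le1-\delta$ and large $K$.

So (9) is at most $e^{(\Lambda(t)+\epsilon)/K}$ everywhere. It remains to remove the initial factor $(\mu_0^\circ)^{-K}$. The estimates above give $\mathbb Eg_t(\mu_j)\le(CK)^jg_t(\mu_0)$, and therefore
$$\mathbb EV_t(\mu_{j+1})\le e^{-c_\delta K/5}\,\mathbb EV_t(\mu_j)+2(1-\delta)^{-K}(CK)^jg_t(\mu_0).$$
For a fixed integer $T_0>5\log(1/\mu_0^\circ)/c_\delta$, this yields $\mathbb EV_t(\mu_{T_0})\le e^{\epsilon K/2}$ for large $K$. Applying the one-step bound from time $T_0$ onward proves the lemma. ∎

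**Lemma 4.** *For all $\epsilon,M>0$ there are $T$ and $c>0$ such that, for large $K$ and all $\mu$,*
$$(\mu^\circ)^Kh_T(\mu)\le e^{-MK}+\sum_{S\neq\emptyset}e^{-(Q_S-\epsilon)K}\,\mathbb 1\{\mu(\theta)\ge c\text{ for all }\theta\in S\}.$$

*Proof.* Choose $\delta<1/2$ with $Q_S(\delta)\ge Q_S-\epsilon/2$ for all $S$, and then $T$ with $Tc_\delta/2\ge\max_SQ_S$. Let $J(\nu)$ be the infimal cost of a $T$-step path from $\nu$ to $\mathcal E$.

If $a<J(\nu)$, then $h_T\le e^{-aK}$ on a neighborhood of $\nu$ for large $K$. Indeed, the tuples $(q_1,\dots,q_T)$ that take some point of a closed ball around $\nu$ into $\mathcal E$ form a closed set. As the radius shrinks, the infimum of the good rate function over these sets increases to $J(\nu)$ [14, Lemma 4.1.6]. The claim follows from Sanov's upper bound.

If $\nu^\circ=1$, then $J(\nu)=\infty$. If $\nu^\circ=0$, then $\mu^\circ\le e^{-M}$ near $\nu$. In both cases, the term $e^{-MK}$ suffices on a neighborhood of $\nu$.

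Otherwise, $\nu$ has support $S\cup\{\theta^\circ\}$ for a nonempty $S$. A path from $\nu$ to $\mathcal E$ that visits $\{\mu^\circ\ge1-\delta\}$ costs at least $Q_S(\delta)$. Any other path costs at least $Tc_\delta/2+\log\nu^\circ$, by summing the second bound in (8). Hence $J(\nu)-\log\nu^\circ\ge Q_S-\epsilon/2$. The term indexed by $S$ therefore suffices near $\nu$, for small $c$. A finite subcover of the simplex completes the proof. ∎

Let $t^S=G^{-1}v^S$. The optimality conditions for (1) say that, for $\theta\notin S$, we have $t^S_\theta\le0$, and $t^S_\theta=0$ unless $v^S_\theta=d_\theta/2$. Consequently,
$$\tfrac12(t^S)^{\mathsf T}d=(t^S)^{\mathsf T}v^S=2\gamma_S,\qquad\Lambda(t^S)=-\gamma_S.$$
The signs also show that $g_{t^S}$ is bounded away from zero on $\{\mu(\theta)\ge c\text{ for all }\theta\in S\}$.

By passing to subsequences, we may assume that $i/K^2$ is bounded or tends to infinity. In the first case, choose $M$ with $\mathcal I\le MK$. Lemmas 3 and 4 give
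$$\begin{aligned}p(i,K)=\mathbb Eh_T(\mu_{i-T})&\le e^{-MK}\,\mathbb EV_0(\mu_{i-T})+C\sum_Se^{-(Q_S-\epsilon)K}\,\mathbb EV_{t^S}(\mu_{i-T})\\&\le C\exp\{-\mathcal I+2\epsilon K+\epsilon i/K\}.\end{aligned}$$

In the second case, $\mathcal I\sim d_{\min}i/(8K)$. Let $t$ be half the unit vector in coordinate $\theta$. Then $\Lambda(t)=-d_\theta/8$, and $V_t\ge1$ when $\mu(\theta)\ge\mu^\circ$. Lemma 3, Markov's inequality and a union bound over $\theta$ finish the proof of (a). ∎

### C.2 Proof of (b)

The next lemma bounds the cost of keeping $S$ alive and delivering the belief to a prescribed point.

**Lemma 5.** *Fix $S$ and $\epsilon>0$. There is $\delta>0$ with the following property. Let $\nu$ have support $S\cup\{\theta^\circ\}$ and all odds at most $\delta$. Let $O$ be a neighborhood of $\nu$, and let $c>0$. For all large $N$ and $K$ with $N\le K^2$, the probability of being in $O$ after $N$ rounds is at least*
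$$\exp\{-\epsilon K-\gamma_SN/K\},$$
*uniformly over full-support starting beliefs whose odds are at most $\delta$ on $\mathcal W$ and at least $c$ on $S$.*

*Proof.* Write $y$ for the vector of log-odds, $x=1-\mu^\circ$, and $|v|_*=(v^{\mathsf T}G^{-1}v)^{1/2}$. Fix a small $\beta>0$. Constants $C$ may depend on $\beta$ and the model, but not on $\delta$, $c$ or $\nu$.

*Step 1: tilted laws.* Let $u=(r(\theta)-1)_{\theta\in\mathcal W}$, let $\tilde u$ be a centered truncation of $u$, and put $\phi=(\mathbb E\tilde uu^{\mathsf T})^{-1}\tilde u$. For a high enough truncation level, $\phi$ is well defined and bounded, and
$$\mathbb E\phi=0,\qquad\mathbb E\phi u^{\mathsf T}=I,\qquad\|v^{\mathsf T}\phi\|_2\le(1+\beta/2)|v|_*\ \text{ for all }v.$$
For small $w\in\mathbb R^{\mathcal W}$, set $v_\theta=e^{w_\theta}-1$ and $v_{\theta^\circ}=0$. Define the probability law
$$q_{\mu,w}=z^{-1}m_\mu(1+v^{\mathsf T}\phi)P,\qquad z=1+\sum_\theta\mu(\theta)v_\theta.$$
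Its density $f$ satisfies $f\ge1-C(x+|w|)$ and $\|f-1-v^{\mathsf T}\phi\|_2\le Cx$. For small $x$ and $|w|$, (5) gives
$$\sqrt{2D(q_{\mu,w}\|P)}\le(1+\beta)|w|_*+Cx.\tag{10}$$

Under this law, the variables $X(\theta)=z\,r(\theta)/((1+v_\theta)m_\mu)$ have mean one and satisfy the hypotheses of Lemma 1. Since $|1/m_\mu-1|\le2x\bar r$, their second moments are $\mathbb Er(\theta)^2+O(x+|w|)$. One round changes $y(\theta)$ by $w_\theta+\log\bar X(\theta)-\log\bar X(\theta^\circ)$. Hence Lemma 1 gives
$$y'-y=w-\frac d{2K}+\rho+\zeta,\tag{11}$$
where $\rho$ is deterministic given $(\mu,w)$, $\zeta$ is centered, and
$$|\rho|\le C\Big(\frac{x+|w|}K+K^{-3/2}\Big),\qquad\|\zeta\|_p\le C_pK^{-1/2}.$$

*Step 2: feedback control.* Let $y^*$ be the log-odds of $\nu$ on $S$. Put $a_\theta=y^*(\theta)-y_0(\theta)$ on $S$ and $a_\theta=-N^{1/3}$ on $\mathcal W\setminus S$. For large $N$, all $|a_\theta|\le N^{1/3}$. With $s_j=1+\min(j,N-j)$, define the reference trajectory
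$$\bar y_j=y_0+\frac jN\,a+\frac jK\Big(v^S-\frac d2\Big)-\sqrt\delta\,(s_j^{1/3}-1)\mathbf 1.$$
Each of its coordinates is at most $\log\delta-\sqrt\delta(s_j^{1/3}-1)$. At time $N$, it equals $y^*$ on $S$ and is at most $-N^{1/3}$ elsewhere.

Let $\Delta_j=y_j-\bar y_j$. Let $\tau$ be the first $j\le N$ with $|\Delta_j|>K^{-1/8}s_j^{1/3}$, and $\tau=\infty$ if there is none. Define a law $\tilde{\mathbb P}$ as follows. For $j<\min(\tau,N)$, the data of round $j+1$ are conditionally i.i.d. with law $q_{\mu_j,w_j}$, where
$$w_j=\bar y_{j+1}-\bar y_j+\frac d{2K}-\frac{\Delta_j}{N+1-j}.$$
All later data have law $P$. For $j<\min(\tau,N)$ and large $K$,
$$x_j\le C\delta e^{-\frac12\sqrt\delta\,s_j^{1/3}},\qquad\Big|w_j-\frac{v^S}K\Big|\le C\Big(N^{-2/3}+(\sqrt\delta+K^{-1/8})s_j^{-2/3}\Big).\tag{12}$$
So Step 1 applies when $\delta$ is small and $N,K$ are large.

*Step 3: cost.* For large $N$ and $K$, the squares of both bounds in (12) sum over $j$ to at most $C\sqrt\delta$. The chain rule, (10) and Minkowski's inequality give
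$$D(\tilde{\mathbb P}\|\mathbb P)\le K\Big((1+\beta)\frac{\sqrt{\gamma_SN}}K+C\delta^{1/4}\Big)^2\le\gamma_S\frac NK+\frac{\epsilon K}2.\tag{13}$$
For the last inequality, use $N\le K^2$ and choose first $\beta$ and then $\delta$ small.

*Step 4: tracking.* Solving the recursion (11) gives, for $j\le\min(\tau,N)$,
$$\Delta_j=\sum_{l<j}\omega_{jl}(\rho_l+\zeta_l),\qquad\omega_{jl}=\frac{N+1-j}{N-l}\le1.$$
Set $\rho_l=\zeta_l=0$ for $l\ge\tau$. The weights satisfy
$$\sum_{l<j}\omega_{jl}^2\le2s_j,\qquad\sum_{l<j}\omega_{jl}\,s_l^{-2/3}\le Cs_j^{1/3}.$$
For $j\le N/2$, both bounds follow from $\omega_{jl}\le1$. For $j>N/2$, use $\omega_{jl}=s_j/(N-l)$ and split the second sum at $l=N/2$.

By (12) and $s_l\le K^2$, we have $|\rho_l|\le CK^{-1/6}s_l^{-2/3}$. The $\rho_l$ therefore contribute at most $CK^{-1/6}s_j^{1/3}$ to $|\Delta_j|$. By (6), the contribution of the $\zeta_l$ has $L^p$ norm at most
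$$C_p\sqrt{s_j/K}\le C_pK^{-1/6}s_j^{1/3}.$$
Markov's inequality with $p=72$ gives $\tilde{\mathbb P}(\tau=j)\le CK^{-3}$, so $\tilde{\mathbb P}(\tau\le N)\le C/K$.

On $\{\tau=\infty\}$, we have $|\Delta_N|\le K^{-1/8}$, and hence $\mu_N\in O$ for large $N$ and $K$. The lemma follows from (4) and (13). ∎

Fix $S$ and $\epsilon$, and take $\delta$ from Lemma 5. We build an error in three phases.

*The last rounds.* Choose a path into $\mathcal E$ of cost less than $Q_S+\epsilon$ whose starting point $\nu$ is supported in $S\cup\{\theta^\circ\}$ and has all odds below $\delta$. Let $T$ be its length, and let $S'\cup\{\theta^\circ\}$ be the support of $\nu$.

On beliefs with this support, consider the map from the log-odds to $(F_q(\mu)(\theta))_{\theta\in S'}$. Its Jacobian is
$$\int\big(\operatorname{diag}\psi-\psi\psi^{\mathsf T}\big)\,dq,$$
where $\psi$ is the Bayes posterior restricted to $S'$. This matrix is positive definite, because the entries of $\psi$ are positive and sum to less than one. So each $F_q$ is an open map on this face of the simplex.

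Keeping the $q_j$ fixed, we may therefore perturb $\nu$ so that the path ends with $\nu_T(\theta)>\nu_T^\circ$ for some $\theta$. By continuity, we may perturb it again so that its support is exactly $S\cup\{\theta^\circ\}$. Joint continuity and Sanov's lower bound then give a neighborhood $O$ of $\nu$ on which
$$h_T\ge e^{-(Q_S+\epsilon)K}$$
for large $K$. Shrink $O$ so that its points have odds at most $\delta$, and odds bounded away from zero on $S$.

*The first rounds.* By (8) with $q=P$, the iterates of $F_P$ from $\mu_0$ reach a full-support belief with all odds below $\delta$ after some number $T_0$ of steps. By the law of large numbers, $\mu_{T_0}$ converges in probability to this belief as $K\to\infty$. For small $c$, the starting conditions of Lemma 5 therefore hold at time $T_0$ with probability at least $1/2$. They also hold at every full-support point of $O$.

*The middle rounds.* Divide the remaining $i-T_0-T$ rounds into $\lceil(i-T_0-T)/K^2\rceil$ blocks whose lengths differ by at most one. These lengths are at most $K^2$ and tend to infinity. Applying Lemma 5 to each block and using the Markov property, we obtain
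$$p(i,K)\ge\tfrac12\exp\{-(Q_S+2\epsilon)K-(\gamma_S+\epsilon)i/K\}.$$
Since $S$ and $\epsilon$ were arbitrary, (b) follows. ∎

## Appendix D. Proof of Corollaries 1 and 2

Theorem 1 does not cover bounded $K$, for which crude bounds suffice.

**Lemma 6.** *For each fixed $K$ there is $c>0$ such that, for large $i$, $p(i,K)\le e^{-ci}$ and, if $K\ge2$, $p(i,K)\ge e^{-(E_1-c)i}$.*

*Proof.* Let $R(\theta)=\frac1K\sum_kr_k(\theta)$, $x=1-\mu^\circ$ and $z=x/\mu^\circ$. Since $1/A^\circ\le\frac1K\sum_km_k$, one round gives
$$z'\le z\sum_{\theta\in\mathcal W}\alpha_\theta R(\theta),\qquad\alpha_\theta=\mu(\theta)/x.$$
The sum has mean one and is nonconstant. By compactness in $\alpha$, the mean of its square root is bounded by a constant smaller than one. So $\mathbb E\sqrt{z_i}$ decays exponentially. Since $z\ge1$ on $\mathcal E$, the upper bound follows.

For $K\ge2$, define $E_K$ like $E_1$, with $R$ in place of $r$. It is attained at some $\theta$ and $s^*\in(0,1)$, and strict concavity of $r\mapsto r^s$ gives $E_K<E_1$. Tilt the law of a round in proportion to $R(\theta)^s$, with $s$ slightly below $s^*$. Then $-\epsilon<\tilde{\mathbb E}\log R(\theta)<0$, and the KL-divergence per round is less than $E_K$. By (3), this forces $\tilde{\mathbb E}\log R(\theta')<-2a$ for some $a>0$ and all $\theta'\in\mathcal W$.

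By the strong law, there is $B\ge1$ such that, with tilted probability at least $1/2$,
$$\prod_{l\le j}R_l(\theta')\le Be^{-2aj}\qquad\text{for all }j\text{ and all }\theta'\in\mathcal W.$$
By the first part of the proof, a fixed number of untilted rounds achieves $Bx\le1-e^{-a}$ with probability at least $1/2$. Start the tilt and the time index there. On these two events, $A\le R/(1-x)$ and induction give $x_j\le Bx_0e^{-aj}$. Then $\log A_j(\theta)-\log R_j(\theta)\to0$ almost surely, so
$$j^{-1}\log\mu_j(\theta)\to\tilde{\mathbb E}\log R(\theta)>-\epsilon.$$
The strong law for the log-density of the tilt now gives $\mathbb P(\mu_j(\theta)\ge e^{-\epsilon j})\ge\frac15e^{-E_Kj}$ for large $j$.

Finally, choose $b>0$ with $P(r(\theta)>e^b)>0$. A round in which every agent has $r_k(\theta)>e^b$ raises the log-odds of $\theta$ by at least $b$. Ending with $\lceil\epsilon i/b\rceil$ such rounds produces an error. Hence $-\log p(i,K)\le(E_K+C\epsilon)i$ for large $i$, and we take $\epsilon$ small. ∎

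*Proof of Corollary 1.* Put $f(c)=\min_S(Q_Sc+\gamma_S/c)$, so that $\mathcal I=\sqrt i\,f(K/\sqrt i)$. The function $f$ is continuous and tends to infinity at $0$ and $\infty$. Its minimum is $2\min_S\sqrt{Q_S\gamma_S}$, attained exactly at the stated points.

For large $i$, a maximizer $K_i$ exists, because Theorem 1 gives $p(i,K)\to0$ as $K\to\infty$. Comparison with $K=\lfloor c\sqrt i\rfloor$, for a minimizer $c$ of $f$, gives
$$-\log p(i,K_i)\le(\min f+o(1))\sqrt i.$$
Lemma 6 then forces $K_i\to\infty$. So Theorem 1 applies to $K_i$ and yields $f(K_i/\sqrt i)\to\min f$. Both claims follow. ∎

*Proof of Corollary 2.* Apply Theorem 1, bounding the minimum in (2) by its term $S=\mathcal W$. There is $K_0$ such that, for large $i$,
$$-\log p(i,K)\le(1-\epsilon/2)E_1i\qquad\text{for }K_0\le K\le(1-\epsilon)E_1i/Q_{\mathcal W}.$$
Lemma 6 covers the finitely many sizes $2\le K<K_0$. For $K\ge(1+\epsilon)E_1i/Q_{\mathcal W}$, we have $\mathcal I\ge Q_{\mathcal W}K\ge(1+\epsilon)E_1i$. Comparison with $-\log p(i,1)\sim E_1i$ completes the proof. ∎
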